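# Higher-order proper efficiency and Hausdorff dimension for convex vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ginchev, Guerraggio and Rocca weakened proper efficiency to proper efficiency of order $k>1$. We determine how many efficient values this adds in a convex problem with $m\ge 3$ objectives, ordered by a closed convex pointed cone $C$. The values of the points that are properly efficient of order $k$, but not properly efficient, form a set of Hausdorff dimension at most $\max\{m-2,\ m-1-2/k\}$. For $k>2$ this set has $\sigma$-finite measure in that dimension. For every such cone $C\ne\{0\}$, one convex problem attains the bound for all $k>1$ simultaneously. The upper bound follows from a covering estimate for the endpoints of segments on the graph of a convex function. It fails for nonconvex Lipschitz problems.

*Keywords:* Vector optimization; Proper efficiency of order $k$; Isolated minimizers; Hausdorff dimension; Convex surfaces

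## 1. Introduction

The subject of this paper is the problem

$$\min\nolimits_C f(x),\qquad g(x)\in -K, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$, and closed convex cones $C\subseteq\mathbb R^m$ and $K\subseteq\mathbb R^p$. Throughout, $m\ge3$. Except in Example 5.2, the cone $C$ is pointed. Its interior may be empty.

Proper efficiency, in the sense of Geoffrion [2] and Henig [3], requires the gains in the objectives to be bounded by a multiple of the losses. Ginchev, Guerraggio and Rocca [1] introduced properly efficient points ($p$-minimizers) of order $k$, for which a multiple of the $k$th root of the losses suffices. They proved that, for locally Lipschitz $f$, isolated minimizers ($i$-minimizers) of order $k$ have this property. In [4] they characterized it through trade-offs.

We ask how much larger the new class is than the classical one. Let $\Sigma_k$ be the set of values $f(x^0)$, where $x^0$ is a $p$-minimizer of order $k$ but not of order $1$. In the familiar picture of a convex problem, the efficient values form a hypersurface and the improper ones lie on its rim, which has dimension $m-2$. We show that this count is valid exactly up to order two. For convex problems, the largest possible Hausdorff dimension of $\Sigma_k$ is

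$$\theta(k)=\max\Big\{m-2,\ m-1-\frac2k\Big\}, \tag{2}$$

whatever the pointed cone $C\neq\{0\}$. No differentiability or constraint qualification is assumed.

To our knowledge the size of $\Sigma_k$ has not been studied. The theorem of Arrow, Barankin and Blackwell [5] gives density of the properly efficient values, which does not bound the dimension of the remaining ones. The closest results belong to convex geometry, because improper efficient values are endpoints of segments on a convex surface. Larman [6] proved the conjecture of Klee and Martin that the relative boundaries of the faces of a convex body have zero surface measure. See also Caravenna and Daneri [7], and Chruściel, Fu, Galloway and Howard [8] for endpoints of generators of horizons. Theorem 4.1 below replaces measure zero by a sharp dimension bound when the prolonged segment leaves the surface at a finite order.

For polyhedral $C$ the question is also related to shadow boundaries. Their size is known for almost all directions [9] and for typical bodies [10], and their regularity is studied in [11] under additional convexity and smoothness assumptions. In our setting the convex set is arbitrary, and the direction of the segment may change from point to point.

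Section 2 recalls the solution concepts and reduces the question to one about convex functions. Section 3 collects three geometric estimates. Section 4 proves the upper bound (Theorems 4.1 and 4.2) and applies it to $i$-minimizers. Section 5 proves sharpness (Theorem 5.1) and shows that neither convexity nor pointedness can be dropped.

## 2. Minimizers of order $k$ and endpoints of segments

All spaces carry the Euclidean norm. We write $B(x,r)$ for the closed ball, $|A|$ for Lebesgue measure, $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension. The positive polar cone of $C$ is $C'=\{\xi\mid\langle\xi,c\rangle\ge0\text{ for all }c\in C\}$. The feasible set is $X=g^{-1}(-K)$.

Problem (1) is called *convex* if $X$ is closed and convex, $f$ is continuous, and

$$\lambda f(x)+(1-\lambda)f(x')-f(\lambda x+(1-\lambda)x')\in C\qquad(x,x'\in X,\ 0\le\lambda\le1).$$

**Definition 2.1** [1]. Let $k\ge1$. A point $x^0\in X$ is a *$p$-minimizer of order $k$* if there are $a>0$ and a neighbourhood $U$ of $x^0$ such that

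$$\operatorname{dist}\big(f(x)-f(x^0),-C\big)\ge a\|f(x)-f(x^0)\|^k\qquad(x\in X\cap U). \tag{3}$$

It is an *$i$-minimizer of order $k$* if the same holds with $a\|x-x^0\|^k$ on the right.

We use the form of the definition given by [1, Proposition 3.2]. The oriented distance used there may be replaced by the ordinary one, since the two agree whenever either is positive, and also at the origin. The $p$-minimizers of order $1$ are the usual properly efficient points [1, Proposition 3.1], and we call them simply $p$-minimizers. For continuous $f$, the sets $\Sigma_k$ increase with $k$.

**Definition 2.2.** Let $u:\mathbb R^d\to\mathbb R$ be convex and Lipschitz. A bounded set $E\subseteq\mathbb R^d$ is an *end set of order $k$* for $u$ if there is $a>0$ with the following property. For each $x\in E$ there are an affine function $\ell_x\le u$ and a vector $v_x$ with $\|v_x\|\le1/2$ such that

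$$u=\ell_x\ \text{ on }[x,x+4v_x],\qquad (u-\ell_x)(x-tv_x)\ge at^k\quad(0<t\le1). \tag{4}$$

No regularity of the map $x\mapsto v_x$ is required.

**Proposition 2.1.** *If problem (1) is convex and $k>1$, then $\Sigma_k$ is covered by countably many Lipschitz images of end sets of order $k$ in $\mathbb R^{m-1}$.*

**Proof.** Put $X_j=X\cap B(0,j)$ and $A_j=f(X_j)+C$. The sets $A_j$ are closed and convex. Let $x^0$ satisfy (3) without being a $p$-minimizer. Put $y=f(x^0)$ and fix an integer $j>\|x^0\|$.

There are feasible points $x^\nu\to x^0$ such that $w^\nu=f(x^\nu)-y$ satisfies $\operatorname{dist}(w^\nu,-C)<\|w^\nu\|/\nu$. Along a subsequence, $w^\nu/\|w^\nu\|\to-c$ for a unit vector $c\in C$. Suppose that $\langle\xi,z-y\rangle\ge0$ for all $z\in A_j$. Taking $z=y+c$ and $z=y+w^\nu$ gives $\langle\xi,c\rangle=0$. Thus every hyperplane supporting $A_j$ at $y$ contains the line $y+\mathbb Rc$.

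We next show that, for some $a'>0$,

$$\operatorname{dist}(y-tc,A_j)\ge a't^k\qquad(0<t\le1). \tag{5}$$

Choose $\lambda\in(0,1]$ with $x^0+\lambda(X_j-x^0)\subseteq U$. Let $z\in A_j$ and $\eta=\|z-y+tc\|$. By convexity, $\lambda(z-y)=w+c'$, where $c'\in C$ and $w=f(x)-y$ for some $x\in X\cap U$. Hence $\|w+c'+\lambda tc\|=\lambda\eta$, and (3) gives $a\|w\|^k\le\lambda\eta$. Since $C$ is pointed, $\kappa=\operatorname{dist}(c,-C)$ is positive, and $\|w\|\ge\lambda(\kappa t-\eta)$. So either $\eta\ge\kappa t/2$ or $\lambda\eta\ge a(\lambda\kappa t/2)^k$. This proves (5).

Let $\hat A_j$ be the sum of $A_j$ and the subspace orthogonal to its affine hull. This closed convex set has interior points. Since $y-tc$ lies in the affine hull of $A_j$, inequality (5) holds for $\hat A_j$ as well. In particular $y\in\partial\hat A_j$.

The boundary $\partial\hat A_j$ is covered by countably many open sets $O$ in each of which, in suitable orthonormal coordinates, $\hat A_j$ coincides with the epigraph of a convex Lipschitz function $u:\mathbb R^{m-1}\to\mathbb R$. Let $y=(x,u(x))\in O$, and let $\ell_x$ be an affine support of $u$ at $x$. The graph of $\ell_x$ supports $\hat A_j$ at $y$, so it contains $y+\mathbb Rc$.

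Take for $v_x$ a sufficiently small positive multiple of the projection of $c$ on $\mathbb R^{m-1}$. The inclusion $y+\mathbb R_+c\subseteq\hat A_j$ gives the first condition in (4). Inequality (5) gives the second, with a constant $a_x>0$. For fixed $j$, $O$ and $i\in\mathbb N$, the points with $\|x\|\le i$ and $a_x\ge1/i$ form an end set, and the map $x\mapsto(x,u(x))$ is Lipschitz. □

## 3. Macbeath regions and boundary layers

In this section $d\ge2$, the function $u:\mathbb R^d\to\mathbb R$ is convex with Lipschitz constant at most $1/4$, and $0<\varepsilon\le1$. Define

$$M(z)=\{h\mid\|h\|\le1,\ u(z+h)+u(z-h)-2u(z)\le2\varepsilon\}.$$

This is a symmetric convex body. If $\ell$ is an affine support of $u$ at $z$, then $0\le u-\ell\le2\varepsilon$ on $z+M(z)$.

These sets are a version of Macbeath's regions [12]. The next proposition is the corresponding version of a lemma of Ewald, Larman and Rogers [13].

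**Proposition 3.1.** *Suppose that $z+\frac12M(z)$ meets $z'+\frac12M(z')$, and let $\ell$ be an affine support of $u$ at $z$. Then $u-\ell\le16\varepsilon$ on $z'+M(z')$, and*

$$M(z')\subseteq36M(z),\qquad z'+M(z')\subseteq z+55M(z).$$

**Proof.** Let $w=z+h/2=z'+h'/2$ with $h\in M(z)$ and $h'\in M(z')$. Let $\ell'$ support $u$ at $z'$. The affine function $\phi=\ell'+2\varepsilon-\ell$ satisfies $\phi\ge u-\ell\ge0$ on $z'+M(z')$, and $\phi(w)\le4\varepsilon$. Since $w$ is the midpoint of $z'$ and $z'+h'$, we have $\phi(z')\le8\varepsilon$. By symmetry, $\phi\le16\varepsilon$ on $z'+M(z')$.

For $q\in M(z')$ the points $w\pm q/2$ lie in $z'+M(z')$, and

$$z\pm q/3=\tfrac23(w\pm q/2)+\tfrac13(z-h).$$

Hence $(u-\ell)(z\pm q/3)\le12\varepsilon$, and so $(u-\ell)(z\pm q/36)\le\varepsilon$. Thus $q\in36M(z)$. The last inclusion follows from $z'+q=z+h/2-h'/2+q$. □

**Proposition 3.2.** *Let $z_i$ be finitely many points of $B(0,R)$ such that the sets $z_i+\frac12M(z_i)$ are disjoint. Let $\rho_i$ be the largest number with $B(0,\rho_i)\subseteq M(z_i)$. Then*

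$$\sum_i|M(z_i)|\lesssim1,\qquad\sum_i\frac{|M(z_i)|}{\rho_i}\lesssim\varepsilon^{-1/2},$$

*where $\lesssim$ hides constants depending only on $d$ and $R$.*

**Proof.** The first bound follows from disjointness. For the second we show that

$$\sum_{\rho_i<s}|M(z_i)|\lesssim s^2/\varepsilon\qquad(s>0). \tag{6}$$

Put $\tau=36\sqrt d\,s$. If $\tau>1$, the first bound suffices, so let $\tau\le1$.

Let $\rho_i<s$ and $z\in z_i+\frac12M(z_i)$. By Proposition 3.1, $M(z)$ does not contain $B(0,36s)$. This ball lies in the convex hull of the points $\pm\tau e_j$, so some $\tau e_j$ is outside $M(z)$. Therefore

$$\sum_{j=1}^d\big(u(z+\tau e_j)+u(z-\tau e_j)-2u(z)\big)>2\varepsilon .$$

Each summand is nonnegative everywhere. Its integral over a segment parallel to $e_j$ is the difference of two integrals of $u(\cdot+\tau e_j)-u$ over segments of length $\tau$, and hence is at most $\tau^2$. Integration over $[-R-1,R+1]^d$ gives (6). Finally,

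$$\sum_i\frac{|M(z_i)|}{\rho_i}=\int_0^\infty\sum_{\rho_i<s}|M(z_i)|\,\frac{ds}{s^2}\lesssim\int_0^\infty\min\{\varepsilon^{-1},s^{-2}\}\,ds=2\varepsilon^{-1/2}.\qquad\square$$

The third estimate adapts the rolling ball argument of McMullen [14] and of Schütt and Werner [15]. What matters for us is that the bound contains the product of the two small parameters $\sigma$ and $r/\rho$.

**Proposition 3.3.** *Let $P\subseteq\mathbb R^d$ be a polytope with $0\in\operatorname{int}P$ that contains some ball of radius $\rho$. Let $G$ be the union of the balls of radius $r$ contained in $P$. Then, for $0<\sigma\le1$,*

$$\big|P\setminus\big((1-\sigma)P\cup G\big)\big|\le4d^2\,\sigma\,\frac r\rho\,|P|.$$

**Proof.** If $2r\ge\rho$, use $|P\setminus(1-\sigma)P|\le d\sigma|P|$. Otherwise put $P^*=\{x\mid B(x,2r)\subseteq P\}$. This polytope contains a translate of $(1-2r/\rho)P$, so

$$|P|-|P^*|\le2dr|P|/\rho .$$

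Since $P^*\subseteq G$, this settles the case $\sigma>1/2$.

Let $\sigma\le1/2$. Let the facets $F_i$ of $P$ lie in the hyperplanes $\langle n_i,\cdot\rangle=h_i$, where $n_i$ are the outer unit normals. Let $F_i^*$ be the intersection, possibly empty, of $P^*$ with the hyperplane $\langle n_i,\cdot\rangle=h_i-2r$.

The set $G_i=F_i^*+2rn_i$ lies in $F_i$, and each of its points belongs to a ball of radius $2r$ contained in $P$. Hence $\lambda G_i\subseteq G$ for $1/2\le\lambda\le1$. The set to be estimated is therefore covered by the sets $\lambda(F_i\setminus G_i)$ with $1-\sigma<\lambda\le1$. Its volume is at most

$$\big(1-(1-\sigma)^d\big)\sum_i\frac{h_i}d\big(\mathcal H^{d-1}(F_i)-\mathcal H^{d-1}(F_i^*)\big)\le d\sigma\,(|P|-|P^*|).$$

Here we used $d|P|=\sum h_i\mathcal H^{d-1}(F_i)$ and $d|P^*|=\sum(h_i-2r)\mathcal H^{d-1}(F_i^*)$. □

## 4. The dimension bound

We first estimate end sets. The proof compares two scales $\delta\le r$. Each endpoint lies near the boundary of a polytope on which $u$ is almost affine. If no ball of radius $r$ in the polytope comes close to the endpoint, Proposition 3.3 applies. If such a ball exists, it is almost free of endpoints of the same type, and we count as for strongly porous sets (Mattila [16], Salli [17]).

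**Theorem 4.1.** *Let $d\ge2$ and $k>2$, and let $E\subseteq\mathbb R^d$ be an end set of order $k$ for a convex Lipschitz function $u$. Then $E$ can be covered by $O(\delta^{-(d-2/k)})$ balls of radius $\delta$ as $\delta\to0+$.*

**Proof.** Multiplying $u$ and $a$ by a constant, we may assume that the Lipschitz constant of $u$ is at most $1/4$. The constants hidden in $\lesssim$ depend only on $d$, $k$, $a$ and a bound for $E$. Put $\gamma=1/2-1/k>0$. The letters $\delta,r,\omega,\omega'$ denote integer powers of $2$, with $\delta\le r\le1/2$.

For $x\in E$ let

$$\beta(x,\delta)=\delta^{-1}\max_{B(x,2\delta)}(u-\ell_x).$$

Then $\beta\le1$, and by convexity $\beta$ is nondecreasing in $\delta$. Split $E$ into the classes

$$E(\delta,\delta)=\{x\in E\mid\beta(x,\delta)\le\delta\},\qquad E(\delta,\omega)=\{x\in E\mid\omega/2<\beta(x,\delta)\le\omega\}\quad(\delta<\omega\le1).$$

Let $N(\delta,\omega)$ be the largest number of disjoint balls of radius $\delta$ with centres in $E(\delta,\omega)$. In Steps 1–3 we prove that

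$$\delta^{d-1}N(\delta,\omega)\lesssim r^{d-1}\sum_{\max\{\omega,r\}\le\omega'\le1}N(r,\omega')+\frac r\delta\,(\omega\delta)^{-\gamma}. \tag{7}$$

Fix $\delta$, $r$ and $\omega$. Let $Y$ be a set of centres realizing $N(\delta,\omega)$, and use the sets $M(z)$ with $\varepsilon=\omega\delta$.

*Step 1. Grouping the points.* For $x\in Y$ put $z_x=x+v_x$. We have

$$B(x,\delta)\subseteq z_x+M(z_x).$$

Indeed, let $\|h\|\le\delta$. Then $\|h-v_x\|\le1$ and $(u-\ell_x)(x+h)\le\varepsilon$. The reflection of $x+h$ in $z_x$ is the midpoint of $x-2h$ and $x+4v_x$, so $u-\ell_x\le\varepsilon/2$ there. Since $u-\ell_x$ vanishes at $z_x$, the inclusion follows.

Among the sets $z_x+\frac12M(z_x)$ choose a maximal disjoint subfamily $z_i+\frac12M(z_i)$. Partition $Y$ into sets $Y_i$ so that, for $x\in Y_i$, the set $z_x+\frac12M(z_x)$ meets $z_i+\frac12M(z_i)$. Let $\ell_i$ support $u$ at $z_i$.

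By Proposition 3.1, the convex hull of the sets $z_x+M(z_x)$, $x\in Y_i$, lies in $z_i+55M(z_i)$, and $u-\ell_i\le16\varepsilon$ on it. Enlarge this hull slightly to a polytope $P_i\subseteq z_i+56M(z_i)$ on which $0\le u-\ell_i\le17\varepsilon$. The polytope contains $z_i+M(z_i)$, and hence a ball of radius $\rho_i$. Proposition 3.2 gives

$$\sum_i|P_i|\lesssim1,\qquad\sum_i|P_i|/\rho_i\lesssim\varepsilon^{-1/2}. \tag{8}$$

Moreover, for any $x\in E$, any $i$ and any $h$ with $x\pm h\in P_i$,

$$(u-\ell_x)(x+h)\le u(x+h)+u(x-h)-2u(x)\le34\varepsilon. \tag{9}$$

*Step 2. The balls lie in thin layers.* Put

$$t=(35\varepsilon/a)^{1/k},\qquad\sigma=\min\{1,\,2(d+1)t\}.$$

Let $P_i^-$ be the image of $P_i$ under the homothety of ratio $1-\sigma$ about its centroid. If $\sigma=1$, this is a single point and does not affect volumes. If $\sigma<1$, we claim that $B(x,\delta)$ misses $P_i^-$ for every $x\in Y_i$.

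Place the origin at the centroid. If the claim fails, $x$ is the midpoint of a point of $(1-\sigma)P_i$ and a point of $P_i$. So $x\in(1-\sigma/2)P_i$. Minkowski's inclusion $-P_i\subseteq dP_i$, valid for a convex body with centroid $0$ (see [18]), gives

$$\pm v_x\in P_i-P_i\subseteq(d+1)P_i .$$

Hence $x\pm tv_x\in P_i$. Since $t\le1$, (4) and (9) give $35\varepsilon\le34\varepsilon$, a contradiction.

For $\omega=\delta$, comparison of volumes now yields $\delta^dN(\delta,\delta)\lesssim\sigma\lesssim\delta^{2/k}$. This implies (7). From now on let $\omega>\delta$.

Call $x\in Y_i$ *regular* if $B(x,\delta)$ meets a ball $B(o_x,r)\subseteq P_i$. By Proposition 3.3 and (8), the number $N'$ of the other points of $Y$ satisfies

$$\delta^dN'\lesssim\sigma r\varepsilon^{-1/2}\lesssim r\varepsilon^{-\gamma}.$$

This accounts for the last term of (7).

*Step 3. Counting the regular points.* We claim that a ball of radius $2r$ contains $\lesssim(r/\delta)^{d-1}$ regular points. This is clear if $r\le1000\delta$, so assume the opposite.

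Let $x$ be regular and $x'\in Y$. The ball $B(x',136\delta)$ is not contained in $B(o_x,r)$. Otherwise (9) and convexity would give $u-\ell_{x'}\le\varepsilon/2$ on $B(x',2\delta)$, contrary to $\beta(x',\delta)>\omega/2$. Thus

$$\|x'-o_x\|\ge r-136\delta\quad(x'\in Y),\qquad\|x-o_x\|\le r+\delta. \tag{10}$$

Write $o_x-x=R_xn_x$ with $\|n_x\|=1$. By (10), $R_x\ge r/2$.

Divide the regular points of the given ball into a bounded number of groups, such that each group has diameter at most $r/10$ and its vectors $n_x$ lie within $1/10$ of one unit vector $n$. Let $x$ and $x'=x+h$ belong to the same group. By (10),

$$R_x^2-2R_x\langle h,n_x\rangle+\|h\|^2\ge(R_x-137\delta)^2 .$$

Hence $\langle h,n_x\rangle\le137\delta+\|h\|/10$. Replacing $n_x$ by $n$, and then exchanging $x$ and $x'$, we obtain

$$|\langle h,n\rangle|\le137\delta+\|h\|/5 .$$

If the projection of $h$ on $n^\perp$ has norm at most $\delta$, it follows that $\|h\|\le173\delta$. So a cylinder parallel to $n$ with base of diameter $\delta$ contains a bounded number of points of the group. The group is covered by $\lesssim(r/\delta)^{d-1}$ such cylinders, and the claim follows.

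By the monotonicity of $\beta$, each point of $Y$ belongs to a class $E(r,\omega')$ with $\omega'\ge\omega$. That class is covered by $N(r,\omega')$ balls of radius $2r$. This completes the proof of (7).

*Step 4. Iteration.* Define

$$\Phi(\delta)=\delta^{d-1}\sum_{\delta\le\omega\le1}\omega^{\gamma/2}N(\delta,\omega).$$

Multiply (7) by $\omega^{\gamma/2}$ and sum over $\omega$. Both sums in $\omega$ are geometric, so

$$\Phi(\delta)\le b\,\Phi(r)+b\,\frac r\delta\,\delta^{-3\gamma/2},$$

with $b$ independent of $\delta$ and $r$. Choose a power $\Lambda\ge2$ of $2$ with $b\Lambda^{-3\gamma/2}\le1/2$. The function $\Psi(\delta)=\delta^{3\gamma/2}\Phi(\delta)$ satisfies

$$\Psi(\delta)\le\tfrac12\Psi(\Lambda\delta)+b\Lambda\qquad(\Lambda\delta\le1/2),$$

and is therefore bounded. Since $\omega\ge\delta$ in every class,

$$\sum_\omega N(\delta,\omega)\le\delta^{1-d-\gamma/2}\Phi(\delta)\lesssim\delta^{1-d-2\gamma}=\delta^{-(d-2/k)}.$$

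This number of balls of radius $2\delta$ covers $E$. □

We now return to the vector problem.

**Theorem 4.2.** *Let problem (1) be convex, with $m\ge3$ and $C$ pointed. For every $k>1$, the Hausdorff and packing dimensions of $\Sigma_k$ are at most $\theta(k)$. If $k>2$, then $\Sigma_k$ has $\sigma$-finite $\mathcal H^{m-1-2/k}$ measure.*

**Proof.** Let $k>2$. By Theorem 4.1, an end set of order $k$ in $\mathbb R^{m-1}$ has finite $\mathcal H^{m-1-2/k}$ measure and upper box dimension at most $m-1-2/k$. Lipschitz maps preserve both properties, so Proposition 2.1 gives the assertion. For $k\le2$, use $\Sigma_k\subseteq\Sigma_{k'}$ and let $k'$ decrease to $2$. □

For locally Lipschitz $f$, an $i$-minimizer of order $k$ is a $p$-minimizer of order $k$ [1, Theorem 3.1]. When $k>1$ it need not be properly efficient in the usual sense. Theorem 4.2 limits the exceptions.

**Corollary 4.1.** *Under the assumptions of Theorem 4.2, let $f$ be locally Lipschitz and $k>1$. Then the values of those $i$-minimizers of order $k$ that are not $p$-minimizers form a set of dimension at most $\theta(k)$.*

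**Remark 4.1.** Let $C=\mathbb R^m_+$, let $X$ be closed and convex, and let the $f_i$ be convex on $\mathbb R^n$. Suppose that, for some $\mu>0$ and $k\ge2$,

$$f_i\Big(\frac{x+x'}2\Big)\le\frac{f_i(x)+f_i(x')}2-\mu\|x-x'\|^k\qquad(x,x'\in X,\ 1\le i\le m).$$

If $x^0$ is efficient and $x\in X$, some $f_i$ is at least $f_i(x^0)$ at the midpoint of $x$ and $x^0$. For this index, $f_i(x)-f_i(x^0)\ge2\mu\|x-x^0\|^k$. Thus every efficient point is an $i$-minimizer of order $k$, and Corollary 4.1 applies to all improper efficient values. For strongly convex objectives, smooth or not, these values have dimension at most $m-2$.

## 5. Sharpness and the role of the assumptions

The extremal problems are built from a Hölder function with a large graph. Such functions go back to Besicovitch and Ursell [19]. We include a construction with the precise property needed.

**Proposition 5.1.** *For $0<\alpha<1$ there is an $\alpha$-Hölder function $W:[0,1]\to[0,1]$ such that, uniformly over all intervals $I,J$ of length $r\le1$,*

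$$|\{t\in I\cap[0,1]\mid W(t)\in J\}|=O(r^{2-\alpha}). \tag{11}$$

**Proof.** Start with $W_0(t)=t$. At stage $j$, the interval $[0,1]$ is divided into pieces of length $w_j$. On each piece $W_j$ is affine, with range of length $h_j$.

If $h_j\le w_j^\alpha$, divide each piece into three, on which $W_{j+1}$ runs through the same range forward, backward and forward again. Otherwise halve each piece and keep the function unchanged. The ratio $h_j/w_j^\alpha$ is multiplied by $3^\alpha$ in the first case and by $2^{\alpha-1}$ in the second, so it stays in $[1/2,3]$.

Later stages preserve the range on each piece and the uniform distribution of the values over that range. Hence $W_j$ converges uniformly to a function $W$ with the same two properties. If $w_{j+1}<r\le w_j$, an interval of length $r$ meets at most three pieces of stage $j$. The oscillation of $W$ on it is at most $3h_j=O(r^\alpha)$. The measure in (11) is at most $3w_jr/h_j=O(r^{2-\alpha})$. □

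**Theorem 5.1.** *Let $m\ge3$, let $C\ne\{0\}$ be a closed convex pointed cone in $\mathbb R^m$, and let $\mathcal K\subseteq(1,\infty)$ be nonempty and countable. There is a compact convex set $A\subseteq\mathbb R^m$ such that the convex problem*

$$\min\nolimits_C x,\qquad\operatorname{dist}(x,A)\le0 \tag{12}$$

*has the following property. For each $k\in\mathcal K$ there is a set $T_k$ with $\mathcal H^{\theta(k)}(T_k)>0$ whose points are $i$-minimizers and $p$-minimizers of order $k$, and of no smaller order.*

*If $\mathcal K$ is dense in $(1,\infty)$, then $\dim\Sigma_k=\theta(k)$ for every $k>1$, and $\dim\bigcup_k\Sigma_k=m-1$.*

**Proof.** Since the objective is the identity, the two kinds of minimizer coincide.

*Step 1. A family of normals.* The cone $C'$ has interior points and differs from $\mathbb R^m$. In orthonormal coordinates with $e_m\in\operatorname{int}C'$, it is the epigraph of a finite sublinear function $\psi$ on $\mathbb R^{m-1}$.

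By Alexandrov's theorem, the gradient of a finite convex function is differentiable almost everywhere relative to its domain (see [20, Chapter 13]). Hence there is a compact set $Z\subseteq[0,1]^{m-2}$ of positive measure on which the gradient of $s\mapsto\psi(s,1)$ exists and is Lipschitz. By homogeneity, the same holds for the full gradient $\nabla\psi(s,1)$.

For $s\in Z$, let $\xi_s$ and $c_s$ be the unit vectors in the directions $(s,1,\psi(s,1))$ and $(-\nabla\psi(s,1),1)$. Then

$$\xi_s\in C',\qquad c_s\in C''=C,\qquad\langle\xi_s,c_s\rangle=0 .$$

On $Z$, the map $s\mapsto\xi_s$ is bi-Lipschitz and the map $s\mapsto c_s$ is Lipschitz.

The boundary of $C'$ is differentiable at $\xi_s$, with inner normal $c_s$. So for fixed $s$ and all sufficiently small $\rho>0$ we have $B(\xi_s+\rho c_s,\rho/2)\subseteq C'$. This means that

$$\langle\xi_s+\rho c_s,q\rangle\ge\tfrac\rho2\|q\|\qquad(q\in C). \tag{13}$$

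*Step 2. The sets $A$ and $T_k$.* Choose disjoint open sets, indexed by $k\in\mathcal K$, each meeting $Z$ in a set of positive measure. In each of them choose a compact set $Z_k\subseteq Z$ of positive measure. Then every $Z_k$ is at positive distance from the union of the others.

Put $\alpha_k=\min\{1,2/k\}$. For $k>2$, let $W^k$ be the function of Proposition 5.1 with $\alpha=\alpha_k$. For $k\le2$, let $W^k=0$. In both cases (11) holds with $\alpha=\alpha_k$, and $|W^k(t)-W^k(t')|=O(|t-t'|^{2/k})$.

For $s\in Z_k$ and $0\le t\le1/2$ define

$$\tau_s=1+W^k(s_1),\qquad y_s=\tau_sc_s-\xi_s,\qquad y_{s,t}=y_s-tc_s+t^k\xi_s .$$

Let $A$ be the closed convex hull of all the points $y_{s,t}$, for all $k\in\mathcal K$. It is compact. Put $T_k=\{y_s\mid s\in Z_k\}$.

By Moreau's decomposition, $\tau_sc_s$ is the metric projection of $y_s$ on $C$. Therefore $\tau_s$ and $\xi_s$, and with them $s$, are Lipschitz functions of $y_s$. Transport Lebesgue measure from $Z_k$ to $T_k$. By (11), a set of diameter $r$ receives mass

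$$O(r^{m-3}\,r^{2-\alpha_k})=O(r^{\theta(k)}).$$

Hence $\mathcal H^{\theta(k)}(T_k)>0$.

*Step 3. The order at a point of $T_k$.* Fix $s\in Z_k$ and write $\xi,c,\tau,y$ for $\xi_s,c_s,\tau_s,y_s$. We claim that, for some $b>0$ and all sufficiently small $\rho>0$,

$$\langle\xi+\rho c,z-y\rangle\ge-b\rho^{k/(k-1)}\qquad(z\in A). \tag{14}$$

It suffices to consider $z=y_{s',t}$ with $s'\in Z_{k'}$. Mark the data of $s'$ by primes, so that $z=(\tau'-t)c'-(1-t^{k'})\xi'$, and put $\Delta=\|\xi-\xi'\|$. Since $\langle\xi,c'\rangle\ge0$,

$$\langle\xi,z-y\rangle\ge1-(1-t^{k'})(1-\Delta^2/2)\ge t^{k'}+\Delta^2/4 .$$

Over all $k'\ne k$, the quantity $\Delta$ has a common positive lower bound. Since $A$ is bounded, (14) holds at these points for small $\rho$.

Let $k'=k$. We have $1-\langle c,c'\rangle=O(\Delta^2)$ and $|\tau-\tau'|=O(\Delta^{2/k})$. Also

$$0\le\langle c,\xi'\rangle\le\langle c,\xi'\rangle+\langle c',\xi\rangle=-\langle c-c',\xi-\xi'\rangle=O(\Delta^2).$$

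Hence $\langle c,z-y\rangle\ge-t-b_1\Delta^{2/k}-b_1\Delta^2$ for a constant $b_1>0$. For $\rho\le1/(8b_1)$ it follows that

$$\langle\xi+\rho c,z-y\rangle\ge(t^k-\rho t)+\big(\Delta^2/8-b_1\rho\Delta^{2/k}\big).$$

Young's inequality, applied to each bracket, gives (14).

Now let $z\in A$ and $\eta=\operatorname{dist}(z-y,-C)$. Write $z-y=e-q$ with $q\in C$ and $\|e\|=\eta$. By (13) and (14), for all sufficiently small $\rho>0$,

$$\tfrac\rho2\|q\|\le2\eta+b\rho^{k/(k-1)} .$$

If $\eta=0$, dividing by $\rho$ and letting $\rho\to0$ gives $z=y$. If $\eta>0$ and $z$ is close to $y$, we may take $\rho=\eta^{(k-1)/k}$, which gives $\|z-y\|=O(\eta^{1/k})$. Thus $y$ is a minimizer of order $k$.

No smaller order is possible, because

$$\operatorname{dist}(y_{s,t}-y,-C)\le t^k,\qquad\|y_{s,t}-y\|\ge t .$$

Finally, $T_{k'}\subseteq\Sigma_k$ whenever $k'\in\mathcal K$ and $k'\le k$. The last assertion follows from Theorem 4.2 and the continuity of $\theta$. □

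Theorem 5.1 shows that Corollary 4.1 is sharp as well. The next two examples show that Theorem 4.2 needs both convexity and pointedness.

**Example 5.1.** Let $G\subseteq\mathbb R$ be the union of the intervals $\big(i2^{-j},\ i2^{-j}+2^{-j}/(4j^2)\big)$ for $i\in\mathbb Z$ and $j\ge1$. Put $h(t)=\int_0^t\mathbf 1_G$. Consider the unconstrained problem with $C=\mathbb R^m_+$ and the Lipschitz objective

$$f(x)=\big(x_1,\dots,x_{m-1},\,-h(x_1)-x_2-\dots-x_{m-1}\big),\qquad x\in\mathbb R^{m-1}.$$

Then $\mathcal H^{m-1}(\Sigma_k)>0$ for every $k>1$.

An interval of length at least $2^{1-j}$ contains a dyadic interval of length $2^{-j}$. So there is $a_k>0$ with $|h(t)-h(t')|\ge a_k|t-t'|^k$ whenever $|t-t'|\le1$. Let $\eta=\operatorname{dist}(f(x)-f(x^0),-C)$. The $m$ numbers

$$h(x_1)-h(x_1^0),\qquad x_i-x_i^0\ \ (2\le i\le m-1),\qquad f_m(x)-f_m(x^0)$$

are at most $\eta$ and have sum zero, so their absolute values are at most $m\eta$. Hence every $x^0$ is an $i$-minimizer, and so a $p$-minimizer, of order $k$.

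Since $|G\cap[0,1]|<1/2$, we have $h'=0$ on a set of positive measure. If $h'(x_1^0)=0$, then $f(x^0-te_1)-f(x^0)=(-t,0,\dots,0,o(t))$, and $x^0$ is not a $p$-minimizer. Thus the projection of $\Sigma_k$ on the first $m-1$ coordinates contains a set of positive measure.

**Example 5.2.** Let $C=\{0\}^{m-1}\times\mathbb R$, $X=[0,1]^{m-1}$ and $f(x)=(x,W(x_1))$. Here $W$ is the function constructed in Proposition 5.1 for $\alpha=1/k$, extended continuously to $\mathbb R$. The problem is convex, but $\Sigma_k=f(X)$, so $\mathcal H^{m-1}(\Sigma_k)>0$.

Indeed, the left side of (3) equals $\|x-x^0\|$. Hölder continuity gives (3) at every point. Order $1$ fails everywhere, because $W$ oscillates by at least $w_j^\alpha/2$ on each piece of length $w_j$.

One question remains. For $k>2$, Theorems 4.2 and 5.1 describe the critical measure: $\mathcal H^{\theta(k)}$ is always $\sigma$-finite on $\Sigma_k$, and it can be positive. For $1<k\le2$ they give the exact maximal dimension $m-2$, but the iteration in Theorem 4.1 needs $\gamma>0$. We do not know whether $\mathcal H^{m-2}$ must be $\sigma$-finite on $\Sigma_k$ in that range.
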